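\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cKr}{\widehat{\mathcal{K}}}
\newcommand{\Gr}{\widehat{G}}
\newcommand{\mur}{\hat{\mu}}
\newcommand{\herm}{\mathsf{H}}
\DeclareMathOperator{\mspan}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Structure-Preserving Interpolation\\
for Parametric Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benner, Gugercin and Werner showed that two-sided interpolatory projection of
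a structured parametric bilinear system also matches frequency and parameter
sensitivities. The result requires the same points and derivative orders on
both sides, and system functions and full and reduced resolvents that are
analytic at these points. We give a short, self-contained proof, including the
multi-input/multi-output and Hermite cases. Multiplying out one product writes
the reduction error as a sum of terms with a middle factor that annihilates
both projection spaces. All interpolation conditions then follow from the
product rule. Two examples show that the assumption on the derivative orders,
left implicit in the original statement, cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many bilinear control systems come with a differential structure and with
design parameters, and both should survive model reduction. A mechanical model
with a parameter vector $\mu$, for instance, may read
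\[
  M(\mu)\ddot{x} + D(\mu)\dot{x} + K(\mu)x
  = B(\mu)u + \sum_{a=1}^{m} N_{a}(\mu)\,x\,u_{a},
  \qquad y = C(\mu)x .
\]
Projecting each coefficient with two constant bases $V$ and $W$ gives a smaller
model of the same form. Interpolatory methods choose the bases so that the
subsystem transfer functions of the two models agree at prescribed frequencies
and parameters.

For linear systems, suitable bases were found in~\cite{BeaG09} for the
structured case and in~\cite{BauBBG11} for the parametric case. The bilinear
counterparts are~\cite{BenGW20a} and~\cite{CarGB18}, respectively. Benner,
Gugercin and Werner~\cite{BenGW20b} treated structure and parameters together.
Their main result, \cite[Theorem~3]{BenGW20b}, says that if $V$ and $W$ are
built from the same interpolation data, then one further derivative is matched,
with respect to any frequency or parameter.

The proof in~\cite{BenGW20b} differentiates the reduced transfer function
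factor by factor, and then identifies reduced partial products with full ones
through a chain of projectors. Frequency derivatives are taken
from~\cite{BenGW20a}, where Hermite interpolation is derived from the linear
theory by induction over the subsystem and the derivative order. The Hermite
part of the main result is left to an analogous argument. Later work on
tangential interpolation~\cite{BenGW22} and on polynomial
systems~\cite{GoyPB23} also identifies reduced and full partial products.

In this paper, we expand the error first and differentiate afterwards. The
expansion holds for arbitrary $V$ and $W$, identically in all variables, so
frequencies and parameters can be treated alike. The proof needs no induction,
no formula for the derivative of an inverse and no earlier interpolation
theorem. Theorems~\ref{thm:value}--\ref{thm:main} below are Theorems~1--3
of~\cite{BenGW20b}, with the same invertibility and analyticity assumptions.
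We make one hypothesis explicit: the Hermite part of Theorem~\ref{thm:main}
uses the same derivative orders for $V$ and $W$. For unrelated orders the
statement is false.

The starting point is not new. For linear systems, our expansion is the
factorization of the error by two skew projectors used
in~\cite{BeaG09,BauBBG11}; see also~\cite{AntBG20}, and~\cite{FenB20} for the
related primal--dual error formula. For unstructured bilinear systems,
one-sided factorizations at the interpolation points are obtained by induction
in~\cite[proof of Theorem~2]{CarGB18}. What we add is a two-sided expansion for
all subsystems that also records on which frequencies each factor depends.

Section~\ref{sec:basics} fixes the notation. Section~\ref{sec:strint} contains
the error expansion and the interpolation conditions for a fixed parameter, and
Section~\ref{sec:sens} the main theorem. Section~\ref{sec:examples} gives the
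examples on derivative orders, and Section~\ref{sec:conclusions} concludes.

\section{Mathematical preliminaries}\label{sec:basics}

A structured parametric bilinear system is given by matrix functions
\[
  \cC(s,\mu)\in\C^{p\times n},\qquad
  \cK(s,\mu),\ \cN_{1}(s,\mu),\ldots,\cN_{m}(s,\mu)\in\C^{n\times n},\qquad
  \cB(s,\mu)\in\C^{n\times m}
\]
of $s\in\C$ and $\mu\in\mathbb{M}\subset\mathbb{R}^{d}$. We usually suppress
$\mu$. Let $\cN$ and $\widetilde{\cN}$ be the horizontal and the vertical
concatenation of $\cN_{1},\ldots,\cN_{m}$. Put $\cX_{1}=\cK^{-1}\cB$,
$\cY_{1}=\cC\cK^{-1}$ and, for $\kappa\ge 2$,
\begin{align*}
  \cX_{\kappa}(s_{1},\ldots,s_{\kappa})
    &= \cK(s_{\kappa})^{-1}\cN(s_{\kappa-1})
       \big(I_{m}\otimes\cX_{\kappa-1}(s_{1},\ldots,s_{\kappa-1})\big),\\
  \cY_{\kappa}(s_{1},\ldots,s_{\kappa})
    &= \big(I_{m}\otimes\cY_{\kappa-1}(s_{2},\ldots,s_{\kappa})\big)
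       \widetilde{\cN}(s_{1})\cK(s_{1})^{-1}.
\end{align*}
The $\kappa$-th subsystem transfer function is
$G_{\kappa}=\cC(s_{\kappa})\,\cX_{\kappa}(s_{1},\ldots,s_{\kappa})$. For
constant $V,W\in\C^{n\times r}$, the reduced transfer function $\Gr_{\kappa}$
is formed in the same way from
\begin{equation}\label{eqn:project}
  \widehat{\cC}=\cC V,\qquad \cKr=W^{\herm}\cK V,\qquad
  \widehat{\cN}_{a}=W^{\herm}\cN_{a}V,\qquad \widehat{\cB}=W^{\herm}\cB .
\end{equation}

As noted in~\cite{BenGW20a}, the Kronecker products only list the possible
choices of bilinear terms. That is, $G_{\kappa}$ consists of the blocks
\begin{equation}\label{eqn:block}
  g=\cC(s_{\kappa})\cK(s_{\kappa})^{-1}
    \cN_{a_{\kappa-1}}(s_{\kappa-1})\cK(s_{\kappa-1})^{-1}\cdots
    \cN_{a_{1}}(s_{1})\cK(s_{1})^{-1}\cB(s_{1})
\end{equation}
with $a_{1},\ldots,a_{\kappa-1}\in\{1,\ldots,m\}$. In all proofs it therefore
suffices to compare one block $g$ with the corresponding block $\hat{g}$ of
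$\Gr_{\kappa}$. We cut the product~\eqref{eqn:block} at one of its inverses and
keep that inverse:
\[
  X_{j}=\cK(s_{j})^{-1}\cdots\,\cB(s_{1}),\qquad
  Y_{i}=\cC(s_{\kappa})\cdots\,\cK(s_{i})^{-1}.
\]
Thus $X_{j}$ is a block column of $\cX_{j}(s_{1},\ldots,s_{j})$, and $Y_{i}$ is
a block row of $\cY_{\kappa-i+1}(s_{i},\ldots,s_{\kappa})$.

The interpolation points are frequencies $\sigma_{1},\ldots,\sigma_{k}$ for
$V$, frequencies $\varsigma_{1},\ldots,\varsigma_{\theta}$ for $W$, and a
parameter $\mur\in\mathbb{M}$. For $0\le q\le k$ and $0\le\eta\le\theta$, we
abbreviate
\[
  z_{q,\eta}=(\sigma_{1},\ldots,\sigma_{q},
    \varsigma_{\theta-\eta+1},\ldots,\varsigma_{\theta},\mur).
\]
We say that the \emph{data are defined} (or \emph{analytic}) if $\cC$,
$\cK^{-1}$, $\cN$, $\cB$ and $\cKr^{-1}$ are defined (or analytic) at all
$(\sigma_{j},\mur)$ and $(\varsigma_{i},\mur)$. The same then holds for $\cK$.
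For a multi-index $\alpha$, we write
$\partial^{\alpha}=\partial_{s_{1}}^{\alpha_{1}}\cdots
\partial_{s_{\kappa}}^{\alpha_{\kappa}}$. The Jacobian $\nabla$ collects the
first partial derivatives with respect to all frequencies and all entries of
$\mu$.

\section{Structured interpolation}\label{sec:strint}

The following lemma is the only place where the reduced system is used.

\begin{lemma}[Error expansion]\label{lem:error}
Wherever the factors of $g$ and $\hat{g}$ are defined, $g-\hat{g}$ is a finite
sum of terms
\begin{equation}\label{eqn:term}
  Y_{i}\,Z\,X_{j},\qquad 1\le j\le i\le\kappa,
\end{equation}
in which $Z$ depends only on $s_{j},\ldots,s_{i}$ and $\mu$, and satisfies
$ZV=0$ and $W^{\herm}Z=0$ identically. Each $Z$ is analytic wherever the
factors of $g$ and $\hat{g}$ are.
\end{lemma}

\begin{proof}
Let $\cS=\cK-\cK V\cKr^{-1}W^{\herm}\cK$. Since $\cKr=W^{\herm}\cK V$, we have
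\[
  \cS V=0,\qquad W^{\herm}\cS=0,\qquad
  V\cKr^{-1}W^{\herm}=\cK^{-1}-\cK^{-1}\cS\,\cK^{-1}.
\]
By~\eqref{eqn:project}, $\hat{g}$ is the product~\eqref{eqn:block} with every
$\cK^{-1}$ replaced by $V\cKr^{-1}W^{\herm}$. Insert the last identity and
multiply out. The term without $\cS$ is $g$. In any other term, let
$\cS(s_{i})$ be the leftmost and $\cS(s_{j})$ the rightmost occurrence of
$\cS$, possibly the same one. To the left of $\cS(s_{i})$ stands $Y_{i}$, and
to the right of $\cS(s_{j})$ stands $X_{j}$. What remains is
$Z=\pm\,\cS(s_{i})\cdots\cS(s_{j})$, which begins and ends with $\cS$ and so
has the stated properties.
\end{proof}

For $\kappa=1$, this is the known linear formula
$G_{1}-\Gr_{1}=\cC\cK^{-1}\,\cS\,\cK^{-1}\cB$. For $\kappa=2$, it reads
\[
  g-\hat{g}=Y_{1}\cS(s_{1})X_{1}+Y_{2}\cS(s_{2})X_{2}
  -Y_{2}\big[\cS(s_{2})\cK(s_{2})^{-1}\cN_{a_{1}}(s_{1})
    \cK(s_{1})^{-1}\cS(s_{1})\big]X_{1}.
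\]
The interpolation of function values can now be read off.

\begin{theorem}[Interpolation of values]\label{thm:value}
Let the data be defined, and let $q$ range over $1,\ldots,k$ and $\eta$ over
$1,\ldots,\theta$.
\begin{enumerate}
  \item If $\mspan(V)$ contains the columns of all $\cX_{q}(z_{q,0})$, then
    $G_{q}(z_{q,0})=\Gr_{q}(z_{q,0})$ for all $q$.
  \item If $\mspan(W)$ contains the columns of all
    $\cY_{\eta}(z_{0,\eta})^{\herm}$, then
    $G_{\eta}(z_{0,\eta})=\Gr_{\eta}(z_{0,\eta})$ for all $\eta$.
  \item If both hypotheses hold, then also
    $G_{q+\eta}(z_{q,\eta})=\Gr_{q+\eta}(z_{q,\eta})$ for all $q$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=0$ in Part~(a) and $q=0$ in Part~(b). Let $\kappa=q+\eta$ and
evaluate a term~\eqref{eqn:term} at $z_{q,\eta}$. If $j\le q$, the columns of
$X_{j}$ lie in $\mspan(V)$, so $ZX_{j}=0$. Otherwise $i\ge j>q$. Then the
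columns of $Y_{i}^{\herm}$ lie in $\mspan(W)$, so $Y_{i}Z=0$.
\end{proof}

To treat derivatives, fix a point $z$ at which the factors of $g$ are analytic,
and a multi-index $\alpha$. Let $\partial^{\alpha}_{<j}$ and
$\partial^{\alpha}_{>j}$ be the parts of $\partial^{\alpha}$ that act on the
frequencies before and after $s_{j}$. We call
\begin{itemize}
  \item $X_{j}$ \emph{covered} if $\mspan(V)$ contains the columns of
    $\partial^{\alpha}_{<j}\partial_{s_{j}}^{h}X_{j}(z)$ for
    $0\le h\le\alpha_{j}$,
  \item $Y_{i}$ \emph{covered} if $\mspan(W)$ contains the columns of
    $\big(\partial^{\alpha}_{>i}\partial_{s_{i}}^{h}Y_{i}(z)\big)^{\herm}$ for
    $0\le h\le\alpha_{i}$.
\end{itemize}

\begin{lemma}[Product rule]\label{lem:product}
Let $F$ be a matrix function that is analytic at $z$.
\begin{enumerate}
  \item If $X_{j}$ is covered, $F$ does not depend on $s_{1},\ldots,s_{j-1}$,
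    and $FV\equiv0$, then $\partial^{\alpha}(FX_{j})(z)=0$.
  \item If $Y_{i}$ is covered, $F$ does not depend on
    $s_{i+1},\ldots,s_{\kappa}$, and $W^{\herm}F\equiv0$, then
    $\partial^{\alpha}(Y_{i}F)(z)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case the two factors share at most one frequency, $s_{j}$ or $s_{i}$.
Hence, respectively,
\begin{align*}
  \partial^{\alpha}(FX_{j})
   &=\sum_{h=0}^{\alpha_{j}}\binom{\alpha_{j}}{h}
     \big(\partial^{\alpha}_{>j}\partial_{s_{j}}^{\alpha_{j}-h}F\big)
     \big(\partial^{\alpha}_{<j}\partial_{s_{j}}^{h}X_{j}\big),\\
  \partial^{\alpha}(Y_{i}F)
   &=\sum_{h=0}^{\alpha_{i}}\binom{\alpha_{i}}{h}
     \big(\partial^{\alpha}_{>i}\partial_{s_{i}}^{h}Y_{i}\big)
     \big(\partial^{\alpha}_{<i}\partial_{s_{i}}^{\alpha_{i}-h}F\big).
\end{align*}
As $V$ and $W$ are constant, every derivative of $F$ inherits the identity
$FV\equiv0$ or $W^{\herm}F\equiv0$. So every summand vanishes at $z$.
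\end{proof}

Now attach derivative orders $\ell_{1},\ldots,\ell_{k}\ge0$ to the points
$\sigma_{j}$ and $\nu_{1},\ldots,\nu_{\theta}\ge0$ to the points
$\varsigma_{i}$. For
\begin{equation}\label{eqn:range}
  1\le q\le k,\quad 0\le b\le\ell_{q},\qquad
  1\le\eta\le\theta,\quad 0\le c\le\nu_{\theta-\eta+1},
\end{equation}
define
\begin{equation}\label{eqn:bases}
\begin{aligned}
  \lambda(q,b)&=(\ell_{1},\ldots,\ell_{q-1},b), &\qquad
  V_{q,b}&=\partial^{\lambda(q,b)}\cX_{q}(z_{q,0}),\\
  \rho(\eta,c)&=(c,\nu_{\theta-\eta+2},\ldots,\nu_{\theta}), &
  W_{\eta,c}&=\big(\partial^{\rho(\eta,c)}\cY_{\eta}(z_{0,\eta})\big)^{\herm}.
\end{aligned}
\end{equation}

\begin{theorem}[Hermite interpolation]\label{thm:hermite}
Let the data be analytic, and let $q,b,\eta,c$ range over~\eqref{eqn:range}.
\begin{enumerate}
  \item If $\mspan(V)$ contains the columns of all $V_{q,b}$, then
    $\partial^{\lambda(q,b)}(G_{q}-\Gr_{q})(z_{q,0})=0$ for all $q,b$.
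  \item If $\mspan(W)$ contains the columns of all $W_{\eta,c}$, then
    $\partial^{\rho(\eta,c)}(G_{\eta}-\Gr_{\eta})(z_{0,\eta})=0$ for all
    $\eta,c$.
  \item If both hypotheses hold, then also
    $\partial^{(\lambda(q,b),\,\rho(\eta,c))}
      (G_{q+\eta}-\Gr_{q+\eta})(z_{q,\eta})=0$ for all $q,b,\eta,c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again put $\eta=0$ in Part~(a) and $q=0$ in Part~(b). Let $\kappa=q+\eta$ and
$z=z_{q,\eta}$, let $\alpha$ be the multi-index in the claim, and take a
term~\eqref{eqn:term}. If $j\le q$, then $X_{j}$ is covered, because the
required matrices are blocks of $V_{j,h}$ with $h\le\alpha_{j}\le\ell_{j}$.
Apply Lemma~\ref{lem:product}(a) with $F=Y_{i}Z$. Otherwise $i\ge j>q$. Then
$Y_{i}$ is covered, because the required matrices are blocks of
$W_{\kappa-i+1,h}$ with $h\le\alpha_{i}\le\nu_{\theta-\kappa+i}$. Apply
Lemma~\ref{lem:product}(b) with $F=ZX_{j}$.
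\end{proof}

\begin{remark}
Grouping the factors in~\eqref{eqn:bases} by frequency gives the product
formulas of~\cite[Theorem~2]{BenGW20b}, so no additional basis vectors are
required here. For example, if $m=1$ and $q\ge2$, then at $\mu=\mur$,
\[
  V_{q,b}=\partial_{s}^{b}\cK^{-1}(\sigma_{q})
  \Big(\prod_{j=1}^{q-2}\partial_{s}^{\ell_{q-j}}(\cN\cK^{-1})(\sigma_{q-j})\Big)
  \partial_{s}^{\ell_{1}}(\cN\cK^{-1}\cB)(\sigma_{1}).
\]
We have corrected evident misprints in that theorem, in line
with~\cite[Theorems~4 and~5]{BenGW20a}. In its Part~(a), two factors $\cK$ lack
the inverse. In its Part~(b), some indices are written for $\eta=\theta$ only.
\end{remark}

\section{Matching parameter sensitivities}\label{sec:sens}

So far, one covered factor per error term was enough. If $V$ and $W$ use the
same interpolation data, both outer factors of every term are covered. One
further derivative can fall on only one of them, and the other still makes the
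term vanish.

\begin{theorem}[Implicit matching of sensitivities]\label{thm:main}
Let the data be analytic, with $\theta=k$ and $\varsigma_{i}=\sigma_{i}$ for
all $i$. Put $z=(\sigma_{1},\ldots,\sigma_{k},\mur)$.
\begin{enumerate}
  \item If $V$ and $W$ satisfy both hypotheses of Theorem~\ref{thm:value},
    then, besides the conclusions of that theorem,
    \[ \nabla G_{k}(z)=\nabla\Gr_{k}(z). \]
  \item If $V$ and $W$ satisfy both hypotheses of Theorem~\ref{thm:hermite}
    with $\nu_{i}=\ell_{i}$ for all $i$, then, besides the conclusions of that
    theorem,
    \[
      \nabla\big(\partial^{(\ell_{1},\ldots,\ell_{k})}G_{k}\big)(z)
      =\nabla\big(\partial^{(\ell_{1},\ldots,\ell_{k})}\Gr_{k}\big)(z).
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(a) is Part~(b) with all orders zero. For Part~(b), let $\kappa=k$ and
$\alpha=(\ell_{1},\ldots,\ell_{k})$. The hypotheses say that every $X_{j}$ and
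every $Y_{i}$ is covered. Let $\delta$ be the partial derivative with respect
to any one frequency or parameter entry. For each term~\eqref{eqn:term},
\[
  \delta(Y_{i}ZX_{j})
  =\big[\delta(Y_{i}Z)\big]X_{j}+Y_{i}\big[Z\,\delta X_{j}\big].
\]
The first bracket does not depend on $s_{1},\ldots,s_{j-1}$, and
$\delta(Y_{i}Z)V=\delta(Y_{i}ZV)\equiv0$. The second does not depend on
$s_{i+1},\ldots,s_{k}$, and $W^{\herm}Z\,\delta X_{j}\equiv0$. By
Lemma~\ref{lem:product}, $\partial^{\alpha}$ of each summand vanishes at $z$.
Hence $\delta\partial^{\alpha}(g-\hat{g})(z)=0$.
\end{proof}

\begin{remark}
Parameter Hessians are matched in~\cite{CarGB18} for unstructured systems, and
a structured version is mentioned without proof in~\cite[Remark~1]{BenGW20b}.
It follows in the same way. In Theorem~\ref{thm:main}(b), suppose that
$\mspan(V)$ also contains the columns of all first parameter derivatives of
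$\partial^{\lambda(q,b)}\cX_{q}$ at $z_{q,0}$, for all $q,b$. For two parameter
derivatives $\delta,\delta'$ and $F=Y_{i}Z$,
\[
  \delta\delta'(FX_{j})=(\delta\delta'F)X_{j}+(\delta F)(\delta'X_{j})
  +(\delta'F)(\delta X_{j})+Y_{i}\big[Z\,\delta\delta'X_{j}\big].
\]
Lemma~\ref{lem:product}(a) now also holds with $\delta X_{j}$ or
$\delta'X_{j}$ in place of $X_{j}$, so it applies to the first three summands.
Part~(b) applies to the last. Thus the parameter Hessians of
$\partial^{\alpha}G_{k}$ and $\partial^{\alpha}\Gr_{k}$ agree at $z$.
\end{remark}

\section{Examples}\label{sec:examples}

The statement of~\cite[Theorem~3(b)]{BenGW20b} identifies the two point sets
and then mentions only the orders $\ell_{i}$. We have read it with
$\nu_{i}=\ell_{i}$. The following examples show that it can fail if the
$\nu_{i}$ are lower, and even if they are higher. In both, $n=2$, $m=p=d=r=1$,
all interpolation frequencies and $\mur$ are zero, and
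\[
  \cK=I_{2},\qquad \cB=\begin{bmatrix}1\\ \mu\end{bmatrix},\qquad
  \cN=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
  V=W=e_{1}=\begin{bmatrix}1\\0\end{bmatrix}.
\]

\subsection{A lower order for $W$}

Let $k=1$, $\ell_{1}=1$, $\nu_{1}=0$ and
$\cC=\begin{bmatrix}1&s\end{bmatrix}$. Then $V_{1,0}=W_{1,0}=e_{1}$ and
$V_{1,1}=0$, so both hypotheses of Theorem~\ref{thm:hermite} hold. However,
$G_{1}-\Gr_{1}=s\mu$, and $\partial_{\mu}\partial_{s}(G_{1}-\Gr_{1})=1$.

\subsection{A higher order for $W$}

Let $k=2$, $(\ell_{1},\ell_{2})=(0,0)$, $(\nu_{1},\nu_{2})=(0,1)$ and
$\cC=\begin{bmatrix}1&0\end{bmatrix}$. Then $V_{1,0}=V_{2,0}=W_{1,0}=e_{1}$ and
$W_{1,1}=W_{2,0}=0$, so both hypotheses hold again. However, $G_{2}=1+\mu$ and
$\Gr_{2}=1$, so the parameter derivatives differ.

\section{Conclusions}\label{sec:conclusions}

We have derived the three interpolation theorems of~\cite{BenGW20b} from one
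expansion of the reduction error and the product rule. Each error term vanishes
as soon as one of its two outer factors is covered by the corresponding
projection space. With the same points and orders on both sides, both factors
are covered, which accounts for the additional matched derivative in every
frequency and parameter.

\end{document}
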